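# EXTENDING ALL AUTOMORPHISMS OF A HOMOGENEOUS CONE TO A POSITIVE DEFINITE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua used $T$-algebras to write each homogeneous cone as a slice of a positive definite cone on which the triangular automorphisms act by congruences. We ask when a slice can be chosen so that *all* automorphisms act by congruences. This is possible if and only if the 27-dimensional exceptional cone is not a direct factor and certain representations of rank-two Jordan algebras, read off from the $T$-algebra, are reversible. In that case we determine the least order of the matrices. Every homogeneous cone of dimension at most 13 meets the criterion. Up to isomorphism, exactly one of dimension 14 does not, although its dual does. If projections of slices are allowed, an exceptional factor is the only obstruction.

**Key words.** homogeneous cones, $T$-algebras, automorphism groups, equivariant semidefinite representations

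**AMS subject classifications.** 90C25, 90C22, 17C20

**1. Introduction.** Homogeneous cones are attractive in optimization because they have many automorphisms, which can be used to rescale a problem or to exploit its symmetry. They can also be described by linear matrix inequalities. It is natural to want a description that keeps the automorphisms.

Let $K\subset\mathbb R^n$ be a homogeneous cone, that is, an open convex cone without lines on which the group $\operatorname{Aut}K$ of linear automorphisms is transitive. Write $\mathbb S^m$ for the real symmetric matrices of order $m$ and $\mathbb S^m_{++}$ for the positive definite ones. A *lift* of $K$ of order $m$ is a subspace $\mathcal L\subset\mathbb S^m$ with a linear map $\pi:\mathcal L\to\mathbb R^n$ such that $\pi(\mathcal L\cap\mathbb S^m_{++})=K$. It is a *slice* if $\pi$ is bijective. We call it *equivariant* if for every $g\in\operatorname{Aut}K$ there is an invertible matrix $P$ such that

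$$P\mathcal LP^T=\mathcal L\quad\text{and}\quad \pi(PzP^T)=g\,\pi(z)\ \text{ for all }z\in\mathcal L. \tag{1.1}$$

Chua [2] constructed a slice of order at most $n$ for which (1.1) holds when $g$ lies in a transitive triangular subgroup. The other automorphisms can be lost. For complex Hermitian matrices of order $k\ge2$, for instance, his smallest slice has order $2k-1$, whereas an equivariant slice needs order $2k$.

We determine which homogeneous cones have equivariant slices, and the least order of such a slice (Theorem 5.4). One expects the exceptional cone of $3$-by-$3$ octonionic matrices to be an obstruction, and it is. There are further obstructions in every rank $r\ge3$. The smallest is the 14-dimensional cone obtained from the positive definite quaternionic $3$-by-$3$ matrices by forgetting the real part of one off-diagonal entry. It has no equivariant slice of any order, while its dual has one of order 9. These further obstructions disappear for lifts: a homogeneous cone has an equivariant lift exactly when the exceptional cone is not one of its direct factors (Theorem 5.3).

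Matrix realizations with a transitive group of congruences are also treated by Rothaus [12], Ishi [8], and Yamasaki and Nomura [17]. Satake [13] classified equivariant embeddings of *self-dual* homogeneous cones, and for such cones our results on slices are essentially his. A related distinction between matrix and spinor representations appears in his classification of quasi-symmetric Siegel domains [14]. Lifts of convex bodies that respect a symmetry group are studied in [5, 6]; there the extensions are required to form a homomorphism, which we do not ask. To our knowledge, the criterion and least order for general homogeneous cones, and the theorem on lifts, are new.

Section 2 recalls the algebras that we use. Section 3 describes the full automorphism group in terms of a preorder on the indices of the $T$-algebra. Section 4 attaches a quadratic form to each minimal class of this preorder and assembles these forms into a lift. Section 5 proves the obstructions and the main theorems.

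**2. *T*-algebras and Jordan algebras.** Let $\mathcal A=\bigoplus_{i,j=1}^r\mathcal A_{ij}$ be a finite-dimensional real algebra with $\mathcal A_{ij}\mathcal A_{jk}\subset\mathcal A_{ik}$, with $\mathcal A_{ij}\mathcal A_{kl}=0$ for $j\ne k$, and with an involution such that $\mathcal A_{ij}^*=\mathcal A_{ji}$. Put $n_{ij}=\dim\mathcal A_{ij}$ and $\mathcal T=\bigoplus_{i\le j}\mathcal A_{ij}$. In the normalization of [2], $\mathcal A$ is a *$T$-algebra* if the following hold, where $\operatorname{tr}a$ is the sum of the coefficients of $e_1,\dots,e_r$ in $a$.

- (I) $\mathcal A_{ii}=\mathbb Re_i$ for a nonzero idempotent $e_i$.
- (II) $e=\sum e_i$ is a unit.
- (III) $\operatorname{tr}ab=\operatorname{tr}ba$.
- (IV) $\operatorname{tr}a(bc)=\operatorname{tr}(ab)c$.
- (V) $\langle a,b\rangle=\operatorname{tr}a^*b$ is an inner product.
- (VI) $\mathcal T$ is associative.
- (VII) $t(uu^*)=(tu)u^*$ for $t,u\in\mathcal T$.

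We use without comment that $\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle$, and that $ab^*=\langle a,b\rangle e_i$ for $a,b\in\mathcal A_{ij}$. Write

$$\hat a=a+a^*,\qquad \mathcal H_{ij}=\{\hat a:a\in\mathcal A_{ij}\},\qquad \mathcal H=\bigoplus_{i\le j}\mathcal H_{ij}.$$

Let $\mathcal T_{++}$ be the group of elements of $\mathcal T$ with positive diagonal.

THEOREM 2.1 (Vinberg [15]). *The set $K(\mathcal A)=\{tt^*:t\in\mathcal T_{++}\}$ is a homogeneous cone in $\mathcal H$, and every homogeneous cone is isomorphic to one of this form. For $t\in\mathcal T_{++}$, the map $uu^*\mapsto(tu)(tu)^*$ extends to a linear automorphism $\tau(t)$. The open dual cone consists of the elements $\tau(t)^*e=t^*t$. It is the cone of the $T$-algebra obtained by reversing the order of the indices.*

From now on, $K=K(\mathcal A)$.

THEOREM 2.2 (Chua [2]). *Suppose that $I\subset\{1,\dots,r\}$ contains, for each $j$, some $i\le j$ with $n_{ij}\neq0$. Let $\mathcal V=\bigoplus_{i\in I,\,j\ge i}\mathcal A_{ji}$. There is an injective linear map $a\mapsto L_a$ from $\mathcal A$ to the operators on $\mathcal V$ such that*

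$$L_{a^*}=L_a^*,\qquad L_{t^*}v=t^*v,\qquad L_{tu}=L_tL_u,\qquad L_{tt^*}=L_tL_t^*\qquad(t,u\in\mathcal T).$$

*An element $x\in\mathcal H$ lies in $K$ if and only if $L_x\succ0$.*

LEMMA 2.3. (i) *$\overline K=\{tt^*:t\in\mathcal T\}$, and $tt^*\in K$ if and only if no diagonal entry of $t$ is zero.*

(ii) *If $x\in\overline K$ and $\operatorname{tr}x<1$, then $e-x\in K$.*

*Proof.* (i) If $t$ has no zero diagonal entry, it is invertible in $\mathcal T$, so $L_t$ is invertible. Otherwise $t$ is a zero divisor, so $L_t$ is singular. The description of $\overline K$ follows by continuity and compactness, because $\operatorname{tr}tt^*=\|t\|^2$.

(ii) By (VII), $\|ab\|=\|a\|\|b\|$ for $a\in\mathcal A_{ij}$, $b\in\mathcal A_{jk}$ and $i\le j\le k$. The Cauchy–Schwarz inequality then gives $\|ut\|\le\|u\|\|t\|$ on $\mathcal T$. For $x=tt^*$ we obtain $\langle v,L_xv\rangle=\|v^*t\|^2\le(\operatorname{tr}x)\|v\|^2$. Hence $L_{e-x}\succ0$. □

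EXAMPLE 2.4 (a quaternionic completion cone). Let $r\geq3$. Let $\mathcal A$ consist of the quaternionic $r$-by-$r$ matrices with real diagonal and purely imaginary $(1,2)$ and $(2,1)$ entries. Define the product to be the matrix product followed by the orthogonal projection $\Pi$ onto $\mathcal A$.

Axioms (I)–(V) are immediate, and (VI) holds because $\mathcal T$ is closed under matrix multiplication. For $t\in\mathcal T$ and $a\in\mathcal A$, the matrix product $t^*a$ has imaginary $(1,2)$ and $(2,1)$ entries. It is therefore orthogonal to the matrix $uu^*-\Pi(uu^*)$, which gives (VII).

By Cholesky factorization, $K^*$ consists of the positive definite quaternionic matrices $x$ with $\operatorname{Re}x_{12}=0$. Thus $K$ is the image of the quaternionic positive definite cone under the map that forgets $\operatorname{Re}x_{12}$.

We next recall some facts on Euclidean Jordan algebras [4]. A simple one, $\mathcal J$, has a rank $k$ and a Peirce constant $d$; we put $d=1$ when $k=1$. It is one of the following:

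- the algebra $\mathbb R$;
- a *spin factor*, with $k=2$ and a basis $e,u_1,\dots,u_{d+1}$ satisfying $u_p\circ u_q=\delta_{pq}e$;
- the Hermitian matrices of order $k\ge3$ over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, with $d=\dim\mathbb F$;
- the 27-dimensional *exceptional* algebra.

The interior $\Omega$ of the set of squares is a self-dual cone. The exponentials of the multiplication operators generate a transitive group of its automorphisms. Spin factors give the second-order cones, and the exceptional algebra gives the *exceptional cone*.

A *representation* of $\mathcal J$ is a linear map $\sigma$ into the self-adjoint operators on a nonzero Euclidean space, with $\sigma(e)=\mathrm{Id}$ and $\sigma(x\circ x)=\sigma(x)^2$. It is injective, and $\sigma(x)\succ0$ exactly when $x\in\Omega$. Its dimension is at least $kd$, and equals $k$ times the rank of the image of any primitive idempotent. It is a direct sum of irreducible representations, which are known:

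- The exceptional algebra has no representation [1].
- For Hermitian matrices of order $k\ge3$, every representation extends to a $*$-homomorphism of $\mathbb F^{k\times k}$ [9]. So $\mathbb F^k$ is the only irreducible one.
- Representations of spin factors are Clifford modules [10, Chapter I]. There is one irreducible representation if $4\nmid d$. If $4\mid d$ there are two, exchanged by the automorphism that changes the sign of $u_1$.

For nonexceptional $\mathcal J$, let $\nu(\mathcal J)$ be the sum of the dimensions of the inequivalent irreducible representations. Then $\nu=kd$ for $k\ne2$. For $k=2$,

$$\nu=2,\,4,\,8,\,16,\,16,\,16,\,16,\,32\quad\text{when }d=1,\dots,8,$$

and $\nu$ is multiplied by 16 when $d$ increases by 8.

A representation $\sigma$ is *reversible* if $\sigma(\mathcal J)$ is the whole self-adjoint part of the associative algebra $\mathcal C$ that it generates. The next lemma is classical; see [7].

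LEMMA 2.5. *A representation $\sigma$ of a simple Euclidean Jordan algebra is reversible if and only if $k\neq2$, or $d\le2$, or $k=2$, $d=4$ and $\sigma(u_1)\cdots\sigma(u_5)=\pm\mathrm{Id}$. In that case $\mathcal C$ is $*$-isomorphic to $\mathbb F^{k\times k}$, where $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ has dimension $d$.*

*Proof.* The case $k=1$ is trivial, and for $k\ge3$ we use the extension to $\mathbb F^{k\times k}$. Let $k=2$ and $\gamma_p=\sigma(u_p)$. The self-adjoint part of $\mathcal C$ is spanned by the products of $\ell$ distinct $\gamma_p$ with $\ell\equiv0,1\pmod4$. This gives reversibility in the listed cases.

Conversely, let $d\ge3$ and suppose that $\omega=\gamma_1\gamma_2\gamma_3\gamma_4$ lies in $\sigma(\mathcal J)$. Since $\omega$ anticommutes with $\gamma_1,\dots,\gamma_4$, it is a combination of the $\gamma_p$ with $p\ge5$. It commutes with all of these and squares to $\mathrm{Id}$. Hence $d=4$ and $\omega=\pm\gamma_5$.

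Finally, a real $*$-algebra of operators is a direct sum of full matrix algebras over $\mathbb R,\mathbb C,\mathbb H$. Comparing its self-adjoint part with $\mathcal J$ gives the last assertion. □

**3. Automorphisms and blocks.** The structure described in this section is essentially due to Vinberg [16]; see also Dorfmeister [3], and Orlitzky [11] for results related to Lemma 3.2(ii). We give proofs because we need the whole group, which may be disconnected, in the present normalization.

Let $G=\operatorname{Aut}K$, let $O$ be the stabilizer of $e$, and let $\mathfrak g$ and $\mathfrak o$ be their Lie algebras. The group $O$ is compact, since it preserves the bounded open set $K\cap(e-K)$. Also $G=\tau(\mathcal T_{++})O$. For $a\in\mathcal A$, define

$$D_a:\mathcal H\to\mathcal H,\qquad D_ax=ax+xa^*.$$

Then $D_a^*=D_{a^*}$ and $D_ae=\hat a$. For $t\in\mathcal T$, axiom (VII) shows that $D_t$ is the derivative of $\tau(e+\theta t)$ at $\theta=0$. Therefore $\mathfrak g=\{D_t:t\in\mathcal T\}\oplus\mathfrak o$.

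For $h=\sum h_ie_i$, the operator $D_h$ acts on $\mathcal H_{ij}$ as the scalar $h_i+h_j$. So $\mathfrak g$ is a sum of weight spaces, that is, joint eigenspaces of the maps $X\mapsto[D_h,X]$. Let $\mathfrak g_0$ be the space of weight zero. For $i\ne j$, let $\mathfrak g_{ij}$ be the space of weight $h_i-h_j$. Note that $D_a$ has weight $h_i-h_j$ when $a\in\mathcal A_{ij}$.

LEMMA 3.1. *We have $\mathfrak g=\mathfrak g_0\oplus\bigoplus_{i\ne j}\mathfrak g_{ij}$. If $X\in\mathfrak g_{ij}$, then $Xe_k=0$ for $k\neq j$, and $Xe=Xe_j\in\mathcal H_{ij}$.*

*Proof.* Let $X\ne0$ have nonzero weight $\lambda$. Then $X$ is nilpotent, so $X\notin\mathfrak o$, and $Xe_j\neq0$ for some $j$.

If $t\in\mathcal T$ and $te_j=0$, the function $\theta\mapsto\langle t^*t,\exp(\theta X)e_j\rangle$ is nonnegative and vanishes at $0$. Hence $Xe_j\perp t^*t$. Taking $t=e_k$ and $t=e_k+a$ with $a\in\mathcal A_{kl}$, we find that $Xe_j\perp\mathcal H_{kl}$ whenever $k,l\ne j$. As $Xe_j$ has weight $\lambda+2h_j$, it follows that $\lambda=h_i-h_j$ for some $i$. The second assertion follows by comparing weights. □

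LEMMA 3.2. (i) *$\operatorname{tr}(XYe)=\langle Xe,Ye\rangle$ for $X,Y\in\mathfrak g$.*

(ii) *Every element of $O$ is orthogonal.*

(iii) *$X+X^*=D_{Xe}$ for $X\in\mathfrak g$, and $gD_xg^{-1}=D_{gx}$ for $g\in O$ and $x\in\mathcal H$.*

*Proof.* (i) We first show that $\chi(X)=\operatorname{tr}Xe$ vanishes on commutators. It vanishes on each $\mathfrak g_{ij}$. Elements of $\mathfrak g_0$ preserve the lines $\mathbb Re_i$, so their commutators kill $e$. It remains to consider $Z=[X,Y]$ with $X\in\mathfrak g_{ij}$ and $Y\in\mathfrak g_{ji}$.

Here $Z=D_h+Z'$, with $h=h_ie_i+h_je_j$ and $Z'\in\mathfrak o\cap\mathfrak g_0$. The space $\mathcal H_{ii}+\mathcal H_{ij}+\mathcal H_{jj}$ is invariant under $X$, $Y$ and $Z'$. On it $Z$ has trace zero, being a commutator, and so has $Z'$, by compactness of $O$. Thus $(2+n_{ij})(h_i+h_j)=0$, and $\chi(Z)=0$.

So $\operatorname{tr}(XYe)$ is symmetric in $X$ and $Y$, and hence depends only on $Xe$ and $Ye$. We may therefore take $X=D_t$, for which $\operatorname{tr}(D_ty)=\langle\hat t,y\rangle$.

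(ii) Let $g\in O$ and $f(x)=\operatorname{tr}(gx)$. Since $f(Xe)=\chi(gXg^{-1})$, and $D_a$ is a commutator in $\mathfrak g$ for $a\in\mathcal A_{ij}$ with $i<j$, the functional $f$ vanishes on these $\mathcal H_{ij}$. Since $e-ge_i=g(e-e_i)\notin K$, Lemma 2.3(ii) gives $f(e_i)\ge1$. But $f(e)=r$, so $f=\operatorname{tr}$. Applying (i) to $gXg^{-1}$ and $gYg^{-1}$ now gives $\langle gXe,gYe\rangle=\langle Xe,Ye\rangle$.

(iii) The first identity holds for $X=D_t$, and by (ii) for $X\in\mathfrak o$. Conjugating it by $g$ gives the second. □

Write $i\preccurlyeq j$ if $i=j$ or $\mathfrak g_{ij}\ne0$.

LEMMA 3.3. *Each $\mathfrak g_{ij}$ is either zero or $\{D_a:a\in\mathcal A_{ij}\}$, and it is the latter when $i<j$. The relation $\preccurlyeq$ is transitive.*

*Proof.* If $X\in\mathfrak g_{ij}$ and $Xe=\hat a$ with $a\in\mathcal A_{ij}$, then $X+X^*=D_a+D_{a^*}$. Comparing weights gives $X=D_a$. For $i<j$, all $a\in\mathcal A_{ij}$ occur.

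Now let $i<j$, and suppose that $Y=D_{b^*}\in\mathfrak g_{ji}$ with $0\ne b\in\mathcal A_{ij}$. For $a\in\mathcal A_{ij}$ we have $[Y,[Y,D_a]]\in\mathfrak g_{ji}$ and

$$[Y,[Y,D_a]]e_i=2\|b\|^2\hat a-4\langle a,b\rangle\hat b.$$

These vectors fill $\mathcal H_{ij}$, which proves the first assertion.

Let $i,j,k$ be distinct, and let $D_a\in\mathfrak g_{ij}$ and $D_b\in\mathfrak g_{jk}$ be nonzero. Then $D_a^2D_b^2e_k=4\|a\|^2\|b\|^2e_i$, whereas $D_b^2D_a^2e_k=0$. So $0\ne[D_a,D_b]\in\mathfrak g_{ik}$. □

In particular, $n_{ij}\ne0$ exactly when $i$ and $j$ are comparable. We call the equivalence classes of the preorder $\preccurlyeq$ *blocks*, and the minimal classes *initial blocks*. For a block $\alpha$, put

$$e_\alpha=\sum_{i\in\alpha}e_i,\qquad \mathcal A_\alpha=\bigoplus_{i,j\in\alpha}\mathcal A_{ij},\qquad\mathcal J_\alpha=\mathcal H\cap\mathcal A_\alpha,\qquad\Omega_\alpha=K(\mathcal A_\alpha).$$

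PROPOSITION 3.4. *With the product $x\circ y=\frac12D_xy$, the space $\mathcal J_\alpha$ is a simple Euclidean Jordan algebra with cone $\Omega_\alpha$. Its rank is $k_\alpha=|\alpha|$, and its Peirce constant $d_\alpha$ equals $n_{ij}$ for all distinct $i,j\in\alpha$. Each $g\in O$ permutes the elements $e_\alpha$, taking initial blocks to initial blocks.*

*Proof.* By Lemma 3.3, $\{x\in\mathcal H:D_x\in\mathfrak g\}=\bigoplus_\alpha\mathcal J_\alpha$. By Lemma 3.2(iii), $O$ acts on this space by automorphisms of $\circ$, and $\mathfrak o$ acts by derivations.

Put $l_x=\frac12D_x$. For $x,y\in\mathcal J_\alpha$, the commutator $[l_x,l_y]$ lies in $\mathfrak o$, so $[l_x,l_y]x^2=2x\circ[l_x,l_y]x$. Viewed as an identity in $y$, this says that

$$3l_xl_{x^2}=2l_x^3+l_{x\circ x^2}\quad\text{on }\mathcal J_\alpha.$$

The right side is self-adjoint, so $l_x$ and $l_{x^2}$ commute there. This is the Jordan identity. The $e_i$ with $i\in\alpha$ form a Jordan frame whose Peirce spaces $\mathcal H_{ij}$ are all nonzero. This gives simplicity, the rank and the Peirce constant.

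Let $\Omega$ be the cone of this Jordan algebra. For $t\in\mathcal T\cap\mathcal A_\alpha$, the operator $D_t-l_{\hat t}\in\mathfrak o$ is a derivation of $\mathcal J_\alpha$. Hence the triangular group of $\mathcal A_\alpha$ preserves $\Omega$, and by self-duality so does its adjoint group. Thus $\Omega$ contains both $\Omega_\alpha$ and $\Omega_\alpha^*$, which forces $\Omega=\Omega_\alpha$.

An element of $O$ permutes the simple ideals $\mathcal J_\alpha$, and so their units. Finally, $\alpha$ is initial exactly when $X\mapsto[D_{e_\alpha},X]$ has no negative eigenvalue on $\mathfrak g$, and $O$ preserves this property. □

EXAMPLE 3.5 (completion cone, continued). In Example 2.4, let $x\in\mathcal H_{11}+\mathcal H_{12}+\mathcal H_{22}$. For $y\in\mathcal H$, the matrix $xy+yx$ again has imaginary $(1,2)$ entry. Thus $\exp D_x$ is congruence by $\exp x$ and preserves $K^*$. Being self-adjoint, it also preserves $K$. So 1 and 2 lie in one block. This block contains no other index, because $n_{12}=3$ while $n_{1j}=4$ for $j>2$. It is the only initial block, and $d_{\{1,2\}}=3$.

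**4. Initial blocks and quadratic forms.** Fix an initial block $\alpha$. We often omit it from the notation. Put

$$\mathcal R=\bigoplus_{i\in\alpha,\,j\notin\alpha}\mathcal A_{ij},\qquad\mathcal A'=\bigoplus_{i,j\notin\alpha}\mathcal A_{ij},\qquad\mathcal H'=\mathcal H\cap\mathcal A',\qquad\mathcal T'=\mathcal T\cap\mathcal A'.$$

If $i\in\alpha$, $j\notin\alpha$ and $n_{ij}\ne0$, then $i<j$, since otherwise $j\preccurlyeq i$. Hence

$$\mathcal T=(\mathcal T\cap\mathcal A_\alpha)\oplus\mathcal R\oplus\mathcal T'.$$

We write elements of $\mathcal H$ as $(x,s,y)=x+\hat s+y$, with $x\in\mathcal J$, $s\in\mathcal R$ and $y\in\mathcal H'$. This is the decomposition into eigenspaces of $D_{e_\alpha}$.

For $a\in\mathcal A_\alpha$, $b\in\mathcal A'$ and $s,u\in\mathcal R$, define

$$\varphi(a)s=as,\qquad\psi(b)s=sb,\qquad Q(s,u)=\tfrac12(su^*+us^*)\in\mathcal J.$$

The maps $\varphi$ and $\psi$ respect adjoints, and $\langle Q(s,u),x\rangle=\langle\varphi(x)s,u\rangle$ for $x\in\mathcal J$. Decompositions of this kind underlie the inductive constructions in [3, 12].

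LEMMA 4.1. (i) *Each $\varphi(a)$ commutes with each $\psi(b)$.*

(ii) *For $t,u\in\mathcal T'$, we have $\psi(tu)=\psi(u)\psi(t)$ and $\psi(tt^*)=\psi(t)^*\psi(t)$.*

(iii) *If $\mathcal R\neq0$, then $\varphi$ restricts to a representation of $\mathcal J$.*

*Proof.* (i) Let $a\in\mathcal T\cap\mathcal A_\alpha$ and $t\in\mathcal T'$. Axiom (VI) gives $a(st)=(as)t$. Polarizing (VII) gives $a(st^*+ts^*)=(as)t^*+(at)s^*$, which reduces to $a(st^*)=(as)t^*$. The other cases follow by taking adjoints.

(ii) These are (VI) and (VII).

(iii) For $x\in\mathcal J$ and $s\in\mathcal R$, the commutator $[D_x,D_s]$ lies in $\bigoplus_{i\in\alpha,j\notin\alpha}\mathfrak g_{ij}$ and maps $e$ to $\widehat{xs}$. So it equals $D_{xs}$. Applying it to $\hat s$ gives $x\circ Q(s,s)=Q(xs,s)$. Pairing with $x$ gives $\langle\varphi(x\circ x)s,s\rangle=\|\varphi(x)s\|^2$. □

If $\mathcal R_\alpha=0$, then $\Omega_\alpha$ is a direct factor of $K$. By (iii), this is always the case when $\mathcal J_\alpha$ is exceptional. For the rest of this section, assume that the exceptional cone is not a direct factor of $K$. Then no initial block is exceptional.

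Suppose that $\mathcal R\ne0$. Let $\mathcal C$ be the associative algebra generated by $\varphi(\mathcal J)$, and let $\mathcal Z$ be its self-adjoint part. Write $\operatorname{Tr}$ for the trace of an operator. Define $\pi_\alpha:\mathcal Z\to\mathcal J$ and $\tilde Q(s,u)\in\mathcal Z$ by

$$\langle\pi_\alpha z,x\rangle=\operatorname{Tr}(z\varphi(x)),\qquad\operatorname{Tr}(\tilde Q(s,u)z)=\langle zs,u\rangle\qquad(x\in\mathcal J,\ z\in\mathcal Z).$$

Then $\pi_\alpha\tilde Q=Q$, and $\pi_\alpha$ is bijective exactly when $\varphi$ is reversible. By Lemma 4.1(iii), $\pi_\alpha(\varphi(x)z+z\varphi(x))=D_x\pi_\alpha z$. Hence

$$\pi_\alpha(hzh)=\exp(D_x)\pi_\alpha z\quad\text{for }h=\exp\varphi(x),\ x\in\mathcal J. \tag{4.1}$$

By self-duality, $\pi_\alpha$ maps the positive definite elements of $\mathcal Z$ into $\Omega_\alpha$. By (4.1) and transitivity, it maps them onto $\Omega_\alpha$.

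To each $(z,s,y)\in\mathcal U_\alpha:=\mathcal Z\times\mathcal R\times\mathcal H'$ we attach the quadratic form

$$q_\alpha(c,w)=\operatorname{Tr}(c^*zc)+2\langle s,cw\rangle+\langle\psi(y)w,w\rangle,\qquad(c,w)\in\mathcal C\times\mathcal R. \tag{4.2}$$

It depends linearly on $(z,s,y)$. If $\psi(y)\succ0$, its minimum over $w$ is attained at $w=-\psi(y)^{-1}c^*s$. Since $\psi(y)$ commutes with $\mathcal C$, this minimum equals $\operatorname{Tr}\big(c^*(z-\tilde Q(s,\psi(y)^{-1}s))c\big)$. Therefore

$$q_\alpha\succ0\iff\psi(y)\succ0\ \text{ and }\ z-\tilde Q(s,\psi(y)^{-1}s)\succ0. \tag{4.3}$$

If $\mathcal R=0$, we instead take $\mathcal Z=\mathcal J$, $\pi_\alpha=\mathrm{Id}$ and $q_\alpha(v)=\langle\sigma(z)v,v\rangle$. Here $\sigma$ is the direct sum of the inequivalent irreducible representations of $\mathcal J$.

In both cases, the projection $(z,s,y)\mapsto(\pi_\alpha z,s,y)$ from $\mathcal U_\alpha$ to $\mathcal H$ maps the convex set $\{q_\alpha\succ0\}$ onto

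$$K_\alpha=\{(x,s,y):\psi(y)\succ0,\ x-Q(s,\psi(y)^{-1}s)\in\Omega_\alpha\}.$$

When $\mathcal R=0$, the conditions mean just that $x\in\Omega_\alpha$.

LEMMA 4.2. *$K$ is the intersection of the sets $K_\alpha$ over the initial blocks.*

*Proof.* Write $t\in\mathcal T$ as $t_\alpha+u+t'$, with $t_\alpha\in\mathcal A_\alpha$, $u\in\mathcal R$ and $t'\in\mathcal T'$. Then $tt^*=(x,s,y)$, where

$$x=t_\alpha t_\alpha^*+Q(u,u),\qquad s=\psi(t')^*u,\qquad y=t't'^*. \tag{4.4}$$

We have $\psi(y)\succ0$ exactly when $\psi(t')$ is invertible. In that case Lemma 4.1 gives $Q(s,\psi(y)^{-1}s)=Q(u,u)$. The operator $\psi(t')$ is block triangular on $\mathcal R=\bigoplus_j\mathcal Re_j$, and its diagonal blocks are the scalars $t_{jj}$. By Lemma 2.3(i), applied to $\mathcal A_\alpha$, we conclude that $tt^*\in K_\alpha$ exactly when $t_{jj}\ne0$ for all $j$ in or above $\alpha$.

Every index lies in or above some initial block. So $\overline K\cap\bigcap K_\alpha=K$. The convex set $\bigcap K_\alpha$ thus contains $K$ and none of its boundary points, and must equal $K$. □

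The condition that will characterize equivariant slices is the following.

(R) *For every initial block $\alpha$ with $\mathcal R_\alpha\ne0$, the representation $\varphi_\alpha$ of $\mathcal J_\alpha$ is reversible.*

By Lemma 2.5, this restricts only blocks with $k_\alpha=2$. It requires that $d_\alpha\le2$, or that $d_\alpha=4$ and $\varphi_\alpha(u_1)\cdots\varphi_\alpha(u_5)=\pm\mathrm{Id}$. Define

$$\mu(K)=\sum_{\substack{\alpha\text{ initial}\\ \mathcal R_\alpha\ne0}}\Big(k_\alpha d_\alpha+\frac{\dim\mathcal R_\alpha}{k_\alpha}\Big)+\sum_{\substack{\alpha\text{ initial}\\ \mathcal R_\alpha=0}}\nu(\mathcal J_\alpha). \tag{4.5}$$

PROPOSITION 4.3. *If the exceptional cone is not a direct factor of $K$, then $K$ has an equivariant lift. If* (R) *also holds, then $K$ has an equivariant slice of order $\mu(K)$.*

*Proof.* Let $\mathcal U\subset\prod_\alpha\mathcal U_\alpha$ consist of the families, indexed by the initial blocks, whose members all project to the same point of $\mathcal H$. Let $\pi$ send a family to that point, and let $q=\bigoplus q_\alpha$. By Lemma 4.2, $\pi$ maps $\{q\succ0\}$ onto $K$.

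A family with $q=0$ has all its components $z$ equal to zero. Its image under $\pi$ is also zero, because $K$ contains no line. So $q$ identifies $\mathcal U$ with a space of quadratic forms, and we have a lift.

For equivariance, we must cover each $g\in G$ by a linear bijection of $\mathcal U$ that changes $q$ by an invertible substitution of its variables.

First let $g\in O$, with $ge_\alpha=e_{\alpha'}$. By Lemma 3.2, $g$ maps the spaces $\mathcal J,\mathcal R,\mathcal H'$ of $\alpha$ isometrically onto those of $\alpha'$. It intertwines the maps $\varphi|_{\mathcal J}$ and $\psi|_{\mathcal H'}$, because $\widehat{xs}=D_x\hat s$ and $\widehat{sy}=D_y\hat s$. It therefore transports (4.2) from $\alpha$ to $\alpha'$. When $\mathcal R=0$, it transports the sum of the inequivalent irreducible representations to an equivalent representation. This handles $O$.

As $G=\tau(\mathcal T_{++})O$, it remains to treat the identity component of $G$. It suffices to do so on each $\mathcal U_\alpha$ separately. This component is generated by the identity component of $O$, which fixes $e_\alpha$, and the following three families, since their generators together span $\mathfrak g$.

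(a) For $x\in\mathcal J$, put $h=\exp\varphi(x)$. By (4.1), $\exp D_x$ is covered by $(z,s,y)\mapsto(hzh,hs,y)$. The new form is $q_\alpha(hc,w)$.

(b) For $u\in\mathcal R$, we have $D_u(x,s,y)=(2Q(s,u),\psi(y)u,0)$. So $\exp D_u$ is covered by

$$(z,s,y)\mapsto\big(z+2\tilde Q(s,u)+\tilde Q(u,\psi(y)u),\ s+\psi(y)u,\ y\big).$$

The new form is $q_\alpha(c,w+c^*u)$.

(c) Let $t\in\mathcal T'$ have positive diagonal. By (4.4), $\tau(e_\alpha+t)$ is covered by $(z,s,y)\mapsto(z,\psi(t)^*s,y')$, where $y'=\tau(e_\alpha+t)y$. Lemma 4.1(ii) gives $\psi(y')=\psi(t)^*\psi(y)\psi(t)$. The new form is $q_\alpha(c,\psi(t)w)$.

When $\mathcal R=0$, only (a) changes the form, and it does so by the substitution $v\mapsto\exp(\sigma(x))v$. Thus the lift is equivariant.

Now assume (R). Every $\pi_\alpha$ is bijective, so the lift is a slice. To reduce its order, consider a block with $\mathcal R\ne0$. We have $\mathcal C\cong\mathbb F^{k\times k}$. Choose a minimal projection $p\in\mathcal C$ and restrict (4.2) to $\mathcal Cp\times p\mathcal R$, which has dimension $kd+(\dim\mathcal R)/k$.

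Any other minimal projection is $opo^*$ for a unitary $o\in\mathcal C$. The map $(c,w)\mapsto(co^*,ow)$ identifies the two restricted forms, for all $(z,s,y)$ at once. Writing $\mathrm{Id}$ as a sum of $k$ orthogonal minimal projections splits (4.2) into a direct sum of $k$ such restrictions. So restriction does not change the set where the form is positive definite.

The substitutions (a)–(c) preserve $\mathcal Cp\times p\mathcal R$. An element of $O$ takes minimal projections to minimal projections, and we can compose with the identification just given. The restricted slice is therefore equivariant, and its order is $\mu(K)$. □

**5. Homogeneous cones and equivariant descriptions.** Consider any equivariant lift. The pairs $(g,P)$ satisfying (1.1) form a closed subgroup of $G\times GL_m(\mathbb R)$ that projects onto $G$. Its Lie algebra therefore projects onto $\mathfrak g$. So for each $X\in\mathfrak g$ there is a matrix $B$ with

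$$Bz+zB^T\in\mathcal L\quad\text{and}\quad\pi(Bz+zB^T)=X\pi(z)\qquad(z\in\mathcal L). \tag{5.1}$$

Both obstructions come from this identity.

PROPOSITION 5.1. *If the exceptional cone is a direct factor of $K$, then $K$ has no equivariant lift.*

*Proof.* Composing an equivariant lift with the projection onto a direct factor gives an equivariant lift of that factor. So we may suppose that $K$ is the exceptional cone, with Jordan algebra $\mathcal J=\mathcal H$.

The algebra $\mathfrak s=\mathfrak o\oplus\{D_x:\operatorname{tr}x=0\}$ is simple, of type $E_6$, and this is a Cartan decomposition [4]. By Levi's theorem, we can choose $B=B(X)$ in (5.1) to be a representation of $\mathfrak s$. By the unitary trick, after a congruence we may assume that $B(X^*)=B(X)^T$. For $x\in\mathcal J$, put

$$\sigma(x)=B\big(D_{x-(\operatorname{tr}x)e/3}\big)+\tfrac13(\operatorname{tr}x)\,\mathrm{Id}.$$

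This matrix is symmetric and satisfies (5.1) for $X=D_x$.

Call $\Lambda\succeq0$ *admissible* if, for some $\xi\in\mathcal J$, we have $\operatorname{Tr}(\Lambda z)=\langle\xi,\pi z\rangle$ on $\mathcal L$. Since $\mathcal L$ meets $\mathbb S^m_{++}$, conic duality provides an admissible matrix with $\xi=e$. Let $W$ be the sum of the ranges of all admissible matrices. Congruence by $\exp\sigma(x)$ preserves admissibility. So $W$ is invariant under all $\sigma(x)$, and hence under $B(\mathfrak s)$.

Fix $z_0\in\mathcal L\cap\mathbb S^m_{++}$. For an admissible $\Lambda$ and any primitive idempotent $c$,

$$\operatorname{Tr}\big(\Lambda\exp(\theta\sigma(c))\,z_0\exp(\theta\sigma(c))\big)=\langle\xi,\exp(\theta D_c)\pi z_0\rangle\qquad(\theta\in\mathbb R).$$

The eigenvalues of $D_c$ are $0,1,2$, so the right side is a combination of $1$, $\exp\theta$ and $\exp2\theta$. For $v$ in the range of $\Lambda$, the left side dominates a positive multiple of $\|\exp(\theta\sigma(c))v\|^2$. Letting $\theta\to\pm\infty$, we see that the eigenvalues of $\sigma(c)$ on $W$ lie in $[0,1]$.

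The action of $\mathfrak s$ on $W$ is not trivial. Otherwise, for $\xi=e$, the left side would be a positive multiple of $\exp(2\theta/3)$. Choose a nontrivial irreducible submodule $W_0\subset W$.

The map $X\mapsto[D_c,X]$ is diagonalizable with integer eigenvalues. By irreducibility, the eigenvalues of $\sigma(c)$ on $W_0$ therefore differ by integers. They are not all equal, because the simple algebra $\mathfrak s$ acts faithfully and has no center. So they are 0 and 1.

Thus $\sigma(c)|_{W_0}$ is a projection for every primitive idempotent $c$. The three projections coming from a Jordan frame sum to the identity, so they are mutually orthogonal. By the spectral theorem, $x\mapsto\sigma(x)|_{W_0}$ is a representation of the exceptional algebra, which is impossible. □

PROPOSITION 5.2. *If $K$ has an equivariant slice of order $m$, then* (R) *holds and $m\ge\mu(K)$.*

*Proof.* By Proposition 5.1, no initial block is exceptional. Let $M=\pi^{-1}:\mathcal H\to\mathbb S^m$. After a congruence, $M(e)=\mathrm{Id}$.

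*Step 1.* We claim that, for every block $\alpha$,

$$M(D_xy)=M(x)M(y)+M(y)M(x)\qquad(x\in\mathcal J_\alpha,\ y\in\mathcal H). \tag{5.2}$$

It suffices to treat an idempotent $x$. Then $x$ and $e-x$ lie in $\overline K$, so $E=M(x)$ satisfies $0\preceq E\preceq\mathrm{Id}$. Take $B$ as in (5.1) for $D_x$. From $D_xe=D_xx=2x$ we get

$$B+B^T=2E,\qquad BE+EB^T=2E.$$

Taking traces gives $\operatorname{Tr}E^2=\operatorname{Tr}E$, so $E$ is a projection. It follows that $B=E+S$, where $S$ is skew and commutes with $E$.

On $\mathbb S^m$, the map $z\mapsto Bz+zB^T$ is therefore normal, with self-adjoint part $z\mapsto Ez+zE$. Its skew part kills every eigenvector with a real eigenvalue. Since $D_x$ is self-adjoint, such eigenvectors span $M(\mathcal H)$. This proves (5.2).

*Step 2.* By (5.2), the matrices $E_\alpha=M(e_\alpha)$ are mutually orthogonal projections with sum $\mathrm{Id}$. Moreover, $M$ restricts to a representation $\sigma_\alpha$ of $\mathcal J_\alpha$ on the range of $E_\alpha$.

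Let $F$ be the sum of the $E_\alpha$ over the blocks that are not initial. Recall that $n_{ij}=0$ when $i$ and $j$ lie in different initial blocks. For initial $\alpha$ and $s\in\mathcal R_\alpha$, put $\beta(s)=E_\alpha M(\hat s)F$. Then (5.2) gives

$$M(\hat s)=\beta(s)+\beta(s)^T,\qquad\beta(xs)=\sigma_\alpha(x)\beta(s)\quad(x\in\mathcal J_\alpha). \tag{5.3}$$

In particular, $\beta$ is injective.

Extend $\beta$ linearly to sums $s=\sum s_\alpha$ over the initial blocks. For such a sum, $ss^*=\sum s_\alpha s_\alpha^*$ and

$$\exp(\theta D_s)e=e+\theta\hat s+\theta^2ss^*.$$

Take $B$ as in (5.1) for $D_s$. Applying $M$ and computing the determinant by a Schur complement, we obtain

$$\exp(2\theta\operatorname{Tr}B)=\det\big(\mathrm{Id}+\theta^2(M(ss^*)-\beta(s)\beta(s)^T)\big).$$

The right side is a polynomial in $\theta$, so both sides equal 1. The symmetric matrix multiplying $\theta^2$ thus has no nonzero eigenvalue, and

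$$M(ss^*)=\beta(s)\beta(s)^T. \tag{5.4}$$

Comparing off-diagonal blocks gives $\beta(s_\alpha)\beta(s_{\alpha'})^T=0$ for $\alpha\ne\alpha'$.

*Step 3.* We prove (R). Fix an initial block with $\mathcal R\ne0$. The pairs $(\varphi(x),\sigma(x))$, $x\in\mathcal J$, generate a unital associative algebra that is closed under adjoints. For $(c,c')$ in this algebra, (5.3) gives $\beta(cs)=c'\beta(s)$. Then (5.4) gives

$$c'\sigma(ss^*)c'^*=\sigma\big((cs)(cs)^*\big)\in\sigma(\mathcal J).$$

The elements $ss^*=Q(s,s)$ span $\mathcal J$, because $\varphi$ is injective. Hence $c'c'^*\in\sigma(\mathcal J)$. Applying this to $c'+\mathrm{Id}$ as well, we get $c'+c'^*\in\sigma(\mathcal J)$.

A self-adjoint $c\in\mathcal C$ belongs to a pair $(c,c')$ with $c'$ self-adjoint. So $c'=\sigma(x)$ for some $x\in\mathcal J$, and $\beta(cs)=\beta(xs)$ for all $s$. Therefore $c=\varphi(x)$, and $\varphi$ is reversible.

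*Step 4.* We bound the order. For each initial block $\alpha$, choose $i\in\alpha$ and a unit vector $v_\alpha$ in the range of $M(e_i)$. For $s\in e_i\mathcal R_\alpha$ we have $ss^*=\|s\|^2e_i$. By (5.4), the map $s\mapsto\beta(s)^Tv_\alpha$ is an isometry from $e_i\mathcal R_\alpha$ into the range of $F$. By Step 2, the images for different blocks are orthogonal. Hence

$$\operatorname{rank}F\ge\sum_{\alpha\text{ initial}}\frac{\dim\mathcal R_\alpha}{k_\alpha}.$$

Also $\operatorname{rank}E_\alpha\ge k_\alpha d_\alpha$, because $\sigma_\alpha$ is a representation.

If $\alpha$ is initial and $\mathcal R_\alpha=0$, we can say more. Each Jordan automorphism $g$ of $\mathcal J_\alpha$, extended by the identity, lies in $O$. Its matrix $P$ is orthogonal and commutes with $E_\alpha$. So $\sigma_\alpha\circ g$ is equivalent to $\sigma_\alpha$. The automorphisms permute the irreducible representations transitively, so all of them occur in $\sigma_\alpha$. Thus $\operatorname{rank}E_\alpha\ge\nu(\mathcal J_\alpha)$. Adding the ranks gives $m\ge\mu(K)$. □

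Propositions 4.3, 5.1 and 5.2 together prove the two main theorems.

THEOREM 5.3. *A homogeneous cone has an equivariant lift if and only if the exceptional cone is not one of its direct factors.*

THEOREM 5.4. *A homogeneous cone $K$ has an equivariant slice if and only if the exceptional cone is not one of its direct factors and* (R) *holds. In that case, the least order of an equivariant slice is the number $\mu(K)$ in* (4.5).

REMARK 5.5. The proofs of nonexistence used only (5.1). So both existence criteria are unchanged if we require (1.1) only for the identity component of $\operatorname{Aut}K$. They are also unchanged if we allow complex or quaternionic Hermitian matrices, since passing to the underlying real forms turns congruences into congruences.

We now compare $\mu(K)$ with the order of Chua's slice. The least index of an initial block is comparable with no smaller index, so it belongs to every set $I$ allowed in Theorem 2.2. These indices already form an allowed set. The smallest order in Theorem 2.2 is therefore

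$$m_0=\sum_{\alpha\text{ initial}}\Big(1+(k_\alpha-1)d_\alpha+\frac{\dim\mathcal R_\alpha}{k_\alpha}\Big).$$

For second-order cones, $\mu$ grows exponentially with the dimension. Apart from such factors, equivariance is cheap whenever it is possible.

COROLLARY 5.6. *Let $K$ be an $n$-dimensional homogeneous cone that has an equivariant slice and has no second-order cone of dimension at least 5 as a direct factor. Then*

$$\mu(K)=m_0+\sum_{\alpha\text{ initial}}(d_\alpha-1)\le\min\{n,\tfrac43m_0\}.$$

*Proof.* Under these hypotheses, each initial block has $d\in\{1,2,4\}$ and contributes $kd+(\dim\mathcal R)/k$ to $\mu(K)$. This gives the equality. If $(k,d)=(2,4)$, then $\mathcal R\ne0$, so $\dim\mathcal R\ge8$.

A block therefore contributes at least 3 to $m_0$ when $d=2$, and at least 9 when $d=4$. Hence $\mu(K)\le\frac43m_0$.

We have $kd\le\dim\mathcal J$ unless $(k,d)=(2,4)$, and in that case $8+\frac12\dim\mathcal R\le6+\dim\mathcal R$. Summing over the initial blocks gives $\mu(K)\le\sum(\dim\mathcal J_\alpha+\dim\mathcal R_\alpha)\le n$. □

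COROLLARY 5.7. *For each $r\geq3$, the cone of Example 2.4 has an equivariant lift but no equivariant slice. For $r=3$ it has dimension 14, and up to isomorphism it is the only homogeneous cone of dimension at most 14 without an equivariant slice. The dual of this 14-dimensional cone has an equivariant slice of order 9.*

*Proof.* By Example 3.5, the only initial block has $k=2$, $d=3$ and $\mathcal R\ne0$. So (R) fails. The lift in section 4 requires only that no initial block be exceptional, so it exists and is equivariant. For $r=3$, the dimension is $3+3+4+4=14$.

Suppose that a homogeneous cone $K$ of dimension $n\le14$ has no equivariant slice. It has no exceptional factor, so some initial block $\alpha$ has $k=2$, $d\ge3$ and $\mathcal R\neq0$. Representations of such spin factors have dimension at least 8. Hence

$$n=\dim\mathcal J+\dim\mathcal R+\dim\mathcal H'\ge5+8+1.$$

Equality must hold throughout. So $d=3$, $\mathcal H'\cong\mathbb R$, and $\varphi$ is the unique irreducible representation. The block $\alpha$ is then the only initial block, and Lemma 4.2 gives

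$$K=\{(x,s,y):y>0,\ yx-Q(s,s)\in\Omega_\alpha\}.$$

This determines $K$ up to isomorphism.

Passing to the dual replaces $\mathfrak g$ by its adjoint, and so reverses $\preccurlyeq$. For the dual of the 14-dimensional cone, the only initial block is therefore a singleton, with $\dim\mathcal R=8$. Condition (R) holds, and $\mu=1+8=9$. □

## REFERENCES

[1] A. A. Albert, *On a certain algebra of quantum mechanics*, Ann. of Math. (2), 35 (1934), pp. 65–73.

[2] C. B. Chua, *Relating homogeneous cones and positive definite cones via T-algebras*, SIAM J. Optim., 14 (2003), pp. 500–506.

[3] J. Dorfmeister, *Inductive construction of homogeneous cones*, Trans. Amer. Math. Soc., 252 (1979), pp. 321–349.

[4] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, Oxford, 1994.

[5] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Equivariant semidefinite lifts and sum-of-squares hierarchies*, SIAM J. Optim., 25 (2015), pp. 2212–2243.

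[6] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Math. Oper. Res., 38 (2013), pp. 248–264.

[7] H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras*, Pitman, Boston, 1984.

[8] H. Ishi, *Matrix realization of a homogeneous cone*, in Geometric Science of Information, Lecture Notes in Comput. Sci. 9389, Springer, Cham, 2015, pp. 248–256.

[9] N. Jacobson and C. E. Rickart, *Homomorphisms of Jordan rings of self-adjoint elements*, Trans. Amer. Math. Soc., 72 (1952), pp. 310–322.

[10] H. B. Lawson and M.-L. Michelsohn, *Spin Geometry*, Princeton University Press, Princeton, NJ, 1989.

[11] M. Orlitzky, *Automorphisms of hyperbolic polynomials*, preprint, Optimization Online, 2026.

[12] O. S. Rothaus, *The construction of homogeneous convex cones*, Ann. of Math. (2), 83 (1966), pp. 358–376.

[13] I. Satake, *Linear imbeddings of self-dual homogeneous cones*, Nagoya Math. J., 46 (1972), pp. 121–145.

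[14] I. Satake, *On classification of quasi-symmetric domains*, Nagoya Math. J., 62 (1976), pp. 1–12.

[15] È. B. Vinberg, *The theory of convex homogeneous cones*, Trans. Moscow Math. Soc., 12 (1963), pp. 340–403.

[16] È. B. Vinberg, *The structure of the group of automorphisms of a homogeneous convex cone*, Trans. Moscow Math. Soc., 13 (1965), pp. 63–93.

[17] T. Yamasaki and T. Nomura, *Realization of homogeneous cones through oriented graphs*, Kyushu J. Math., 69 (2015), pp. 11–48.
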